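# Doubly Robust Estimands for Fréchet Regression in Compact Metric Spaces: A Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geodesic causal inference estimates treatment effects on metric space outcomes from a propensity score model and a Fréchet regression. We determine which effects this pair of models can estimate with double robustness, understood as uniform consistency when either model is correct. The outcome space is any compact metric space, the covariate law is nonatomic, and overlap and unconfoundedness hold. A uniformly continuous estimand is doubly robust if and only if it is weakly continuous and depends only on conditional means of features that commute with the Fréchet mean. A splitting theorem, which needs no curvature bound, shows that the Lipschitz features of this kind come from a Hilbert factor of the space. This gives a dichotomy for Lipschitz functions of the two potential outcome laws. With propensity error $\varepsilon$ and regression error $r$, such a function is estimable at rate $n^{-1/2}+\varepsilon r$ if it depends only on the means of the Hilbert factor. Otherwise its minimax error is at least of order $\varepsilon$, even when the regression is exact. In particular, the geodesic average treatment effect is doubly robust only on convex subsets of Hilbert spaces. We also find its minimax rate on compact CAT($\kappa$) spaces, with circumradius below $\pi/(2\sqrt\kappa)$ if $\kappa>0$.

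## 1. Introduction

An observational study can be adjusted for confounding through a model for the treatment or a model for the outcome. Doubly robust estimators use both and remain consistent if one is right (Robins et al., 1994; Bang and Robins, 2005). Their bias is of the order of the product of the two model errors.

Kurisu et al. (2024) proposed to carry this method to outcomes in geodesic spaces. Their geodesic average treatment effect (GATE) joins the Fréchet means of the potential outcomes. Their outcome model is a Fréchet regression (Petersen and Müller, 2019), which predicts one point of the space for each covariate value. Their proof of double robustness assumes a law of iterated Fréchet means, and this law is known to fail in curved spaces (Émery and Mokobodzki, 1991; Sturm, 2002). Other work avoids the difficulty by using a Hilbert representation (Lin et al., 2023; Bhattacharjee et al., 2025), or by modeling much more of the conditional law than its mean (Song and Zhang, 2026; Zhou, 2026).

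The failure of one identity leaves the main question open. A different estimator might be doubly robust, or the treatment effect might be redefined so that one is. We settle this question for all estimators, all uniformly continuous estimands and all compact metric spaces. Covariates are nonatomic, and double robustness means uniform consistency on the union of the two models.

Call a continuous function $f$ *mean-preserving* if $f(\mathrm E_\oplus[Y])=\mathrm E f(Y)$ for every random object $Y$, where $\mathrm E_\oplus$ denotes any Fréchet mean. Theorem 3.1 shows that the doubly robust estimands are exactly the weakly continuous ones that depend only on conditional means of such functions. Theorem 2.1 shows that the Lipschitz mean-preserving functions split off a Hilbert factor. The splitting then yields a dimension-free rate $n^{-1/2}+\varepsilon r$ for every doubly robust estimand that is a Lipschitz function of the potential outcome laws. Every other Lipschitz function of these laws suffers the propensity error at first order (Theorem 4.1).

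The answer is explicit in the usual examples. For compositions with at least three parts under the spherical metric, and for phylogenetic trees with pendant edges omitted, only constant estimands are doubly robust. For covariance matrices under the affine-invariant metric, only effects on the mean log determinant are. For multivariate distributions under the Wasserstein metric, only effects on the expected center of mass are. The GATE itself is doubly robust only on convex subsets of Hilbert spaces, and these are also the only spaces in which the identifying assumption of Kurisu et al. (2024) holds for all laws (Theorem 3.2).

Conditions for doubly robust estimating functions and product biases were studied by Robins and Rotnitzky (2001) and Rotnitzky et al. (2021). Our necessity results do not restrict the form of the estimator. They use the fine stratification idea of Robins and Ritov (1997) within the structure-agnostic framework of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024), where the product rate was shown to be optimal for scalar outcomes. One step adapts the expected multi-utility argument of Dubra et al. (2004).

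Functions that are affine along geodesics are known to split Riemannian manifolds and spaces with curvature bounds (Innami, 1982; Lytchak and Schroeder, 2007; Lange and Stadler, 2018). Theorem 2.1 replaces the curvature bound by mean preservation. The geometric part of Theorem 3.2 is also related to axiomatic descriptions of convex sets (Capraro and Fritz, 2013) and of the losses that elicit a mean (Savage, 1971).

Section 2 gives the splitting theorem, the examples and the causal model. Section 3 contains the classification, Section 4 the rates, and Section 5 a discussion. Proofs are in the appendices.

## 2. Hilbert factors and treatment effects for random objects

### 2.1. Preliminaries on Fréchet means

Throughout, $(\mathcal M,d)$ is a compact metric space of diameter $D>0$. It need not be geodesic. Let $\mathcal P$ be its set of Borel probability measures, with the 1-Wasserstein distance $W_1$. Write
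$$Pf=\int f\,dP,\qquad F_P(v)=\int d^2(v,y)\,P(dy),$$
and use the same notation for signed measures. A *Fréchet mean* of $P$ is any minimizer of $F_P$. If every $P$ has exactly one, we say that means are unique and denote it by $b(P)$. By compactness, $b$ is then uniformly continuous.

**Definition 2.1.** A continuous map $A$ from $\mathcal M$ to a real Hilbert space $H$ is *mean-preserving* if $A(m)=PA$ for every $P\in\mathcal P$ and every Fréchet mean $m$ of $P$. The real-valued mean-preserving functions form a linear space $\mathcal A$.

The map $A$ is a *Hilbert factor* if there are a metric space $\mathcal N$ and a map $B:\mathcal M\to\mathcal N$ such that
$$d^2(y,z)=\|A(y)-A(z)\|^2+d_{\mathcal N}^2(B(y),B(z)),$$
and the isometric embedding $(A,B)$ sends each Fréchet mean in $\mathcal M$ to a Fréchet mean of the image law in $H\times\mathcal N$.

**Theorem 2.1.** *Let $\mathcal M$ be a compact metric space.*

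*(i) A map into a Hilbert space is a Hilbert factor if and only if it is 1-Lipschitz and mean-preserving.*

*(ii) There is a Hilbert factor $A_{\mathcal M}$ such that $PA_{\mathcal M}=P'A_{\mathcal M}$ if and only if $Pf=P'f$ for all Lipschitz $f\in\mathcal A$.*

We call a factor as in (ii) *maximal*. Its mean determines the mean of every other Hilbert factor. Affinity along geodesics would not suffice in (i). On a disc in $(\mathbb R^2,\|\cdot\|_4)$ the first coordinate is affine and 1-Lipschitz, but $(\|y\|_4^2-y_1^2)^{1/2}$ is not a seminorm.

The following examples are verified in Appendix A.

**Example 2.1 (Flat spaces).** On a compact convex subset of a Hilbert space, the identity is a maximal Hilbert factor. This covers compact convex sets of graph Laplacians or of functions in $L^2$, and distributions on a compact interval with the 2-Wasserstein metric.

**Example 2.2 (Compositions).** On the orthant $\mathcal S^k_+$ of the unit sphere with $k\ge2$, the space $\mathcal A$ contains only constants. The same holds on a closed ball in hyperbolic space of dimension at least two.

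**Example 2.3 (Covariance matrices).** On a closed ball of positive-definite matrices with the affine-invariant metric, $\mathcal A$ is spanned by $1$ and $\log\det$.

**Example 2.4 (Trees).** On a compact metric tree with a branch point, $\mathcal A$ contains only constants. The same holds on a closed ball about the star tree in the space of Billera et al. (2001), for unrooted trees with at least four leaves and pendant edges omitted.

**Example 2.5 (Multivariate distributions).** Let $\Omega\subset\mathbb R^k$, $k\ge2$, be compact and convex with nonempty interior. On the 2-Wasserstein space over $\Omega$, the members of $\mathcal A$ are the affine functions of the center of mass.

### 2.2. Treatment effects and working models

We observe $n$ independent copies of $(X,T,Y)$, where $T\in\{0,1\}$ and $Y=Y(T)\in\mathcal M$.

**Assumption 2.1.** The treatment $T$ is independent of $(Y(0),Y(1))$ given $X$. The propensity score $p(x)=\mathrm P(T=1\mid X=x)$ lies in $[\eta,1-\eta]$ for a fixed $\eta\in(0,1/2)$. The covariate $X$ is uniform on $[0,1]$.

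Any fixed nonatomic law of Euclidean covariates reduces to the uniform law by a measure isomorphism. Let $Q_{t,x}$ be the law of $Y(t)$ given $X=x$, and $P_t$ the law of $Y(t)$. Let $\mathcal Q$ be the set of all pairs of kernels $Q=(Q_0,Q_1)$. We say that $Q^k\to Q$ *weakly* if
$$\int g(x)\,Q^k_{t,x}f\,dx\to\int g(x)\,Q_{t,x}f\,dx\qquad(t\in\{0,1\},\ g\in L^1,\ f\in C(\mathcal M)).$$
This is weak convergence of the laws of $(X,Y(t))$, so $\mathcal Q$ is compact and metrizable.

**Definition 2.2.** An *estimand* is a map $\psi$ from $\mathcal Q$ to a metric space $(\mathcal Z,d_{\mathcal Z})$ that is uniformly continuous for the distance $\sum_t\int W_1(Q_{t,x},Q'_{t,x})\,dx$.

When means are unique, the GATE is represented by its endpoints $(b(P_0),b(P_1))$, with the sum of the two distances as metric. It is an estimand, and so is its length. So is the *nested* GATE in Remark 2.1 of Kurisu et al. (2024), whose endpoints are the Fréchet means of $b(Q_{t,X})$.

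The analyst is given a working propensity $e:[0,1]\to[\eta,1-\eta]$ and working regressions $\mu_0,\mu_1:[0,1]\to\mathcal M$, for instance fitted on a separate sample. Put $p_1=p$, $p_0=1-p$, and define $e_t$ likewise. We call $\mu$ *$r$-accurate* if, for both $t$ and almost every $x$, the point $\mu_t(x)$ is within $r$ of a Fréchet mean of $Q_{t,x}$.

Let $\mathcal C(\varepsilon,r)$ consist of all $(p,Q,e,\mu)$ such that $\sup|e-p|\le\varepsilon$ and $\mu$ is $r$-accurate. An estimator may be randomized and may depend on $(e,\mu)$ in any way. Set
$$R_n(\varepsilon,r)=\inf_{\hat\psi}\sup_{\mathcal C(\varepsilon,r)}\mathrm E\,d_{\mathcal Z}(\hat\psi,\psi(Q)),\qquad R(\varepsilon,r)=\inf_nR_n(\varepsilon,r).$$

**Definition 2.3.** An estimand is *doubly robust* if some sequence of estimators has maximal risk tending to zero over $\mathcal C(0,D)\cup\mathcal C(1,0)$.

In the first class the propensity is right and the regression is arbitrary. In the second the roles are reversed. The classical augmented weighting estimator of a bounded mean has this property. As in Robins and Ritov (1997), uniformity is essential, since a histogram estimator that ignores both models is consistent at each fixed law.

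## 3. Doubly robust estimands

### 3.1. Classification

**Theorem 3.1.** *Let $\mathcal M$ be a compact metric space and suppose that Assumption 2.1 holds. For an estimand $\psi$ the following are equivalent.*

*(a) $\psi$ is doubly robust.*

*(b) $R(0,D)=0$ and $\liminf_{\varepsilon\downarrow0}R(\varepsilon,0)/\varepsilon=0$.*

*(c) $\psi$ is weakly continuous, and $\psi(Q)=\psi(Q')$ whenever $Q_{t,x}f=Q'_{t,x}f$ for both $t$, all $f\in\mathcal A$ and almost every $x$.*

Condition (b) asks little. The effect should be estimable when the propensity is known, and an exact regression should reduce a propensity error $\varepsilon$ to something of smaller order. This already forces (c). Combining (c) with Examples 2.2–2.5 gives the statements in the introduction.

**Remark 3.1.** The theorem and its proof remain valid when $d^2(v,y)$ is replaced, in the definitions of the regression and of $\mathcal A$, by any continuous loss minimized at $v=y$. For the loss $d$, the point $m$ is a median of $(2\delta_m+\delta_y)/3$, so $\mathcal A$ contains only constants. A median regression therefore makes no nonconstant estimand doubly robust.

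### 3.2. Consequences for the GATE

Say that $\psi$ *separates constant outcomes* if for all $y\ne y'$ there is $z$ such that $\psi$ differs at the constant kernels $(\delta_z,\delta_y)$ and $(\delta_z,\delta_{y'})$. The GATE, its length and the nested GATE all do so.

**Theorem 3.2.** *For a compact metric space $\mathcal M$ the following are equivalent.*

*(a) $\mathcal M$ is isometric to a convex subset of a Hilbert space.*

*(b) Means are unique, and $\mathrm E_\oplus[Y]=\mathrm E_\oplus[\mathrm E_\oplus[Y\mid X]]$ for every random object $Y$ and every binary $X$.*

*(c) Under Assumption 2.1, some doubly robust estimand separates constant outcomes.*

Assumption 3.2(i) of Kurisu et al. (2024) implies (b). Their verification of it on the sphere imposes rotational symmetry, and cannot be extended to all laws. In any space with unique means other than those in (a), each definition of the GATE loses a different half of double robustness.

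**Corollary 3.1.** *Suppose that Assumption 2.1 holds, means are unique, and $\mathcal M$ is not isometric to a convex subset of a Hilbert space. For the GATE there is $c>0$ with $R(\varepsilon,0)\ge c\varepsilon$ for all $\varepsilon\le1$. For the nested GATE, $R(0,D)>0$.*

**Remark 3.2.** When means are unique, the sample Fréchet mean is uniformly consistent on $\mathcal P$. Hence, in the setting of the corollary, no $\mathcal M$-valued pseudo-outcomes have Fréchet means $b(P_0)$ and $b(P_1)$ whenever either working model is correct. This applies to geodesic extrapolation with any boundary correction.

## 4. Minimax rates of convergence

An estimand is *marginal* if it is a function of $(P_0,P_1)$. It is *$L$-Lipschitz* if its change is at most $L\sum_tW_1(P_t,P'_t)$. Marginal estimands make sense for every covariate law. Let $R_n^*\ge R_n$ be the minimax risk when the supremum also runs over all laws of $X$ on $[0,1]$.

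For signed measures of total mass zero, define
$$\|\sigma\|_{\mathcal A}=\sup\{\sigma f:\ f\in\mathcal A,\ \operatorname{Lip}(f)\le1\}.$$
With $w_{ti}=\mathbf 1\{T_i=t\}/e_t(X_i)$, put
$$\hat S_t=\frac1n\sum_{i=1}^n\big\{w_{ti}\,\delta_{Y_i}+(1-w_{ti})\,\delta_{\mu_t(X_i)}\big\}.\tag{4.1}$$
Let $\hat P_t$ be the first member of a fixed dense sequence in $\mathcal P$ that minimizes $\|\hat S_t-P\|_{\mathcal A}$ to within $D/\sqrt n$.

**Theorem 4.1.** *Let $\mathcal M$ be a compact metric space and $\psi$ an $L$-Lipschitz marginal estimand.*

*(i) If $\psi$ is a function of $(P_0A_{\mathcal M},P_1A_{\mathcal M})$, then for all $n,\varepsilon,r$,*
$$R_n^*(\varepsilon,r)\le\frac L\eta\Big(\frac{160D}{\sqrt n}+4\varepsilon r\Big).$$
*The estimator $\psi(\hat P_0,\hat P_1)$ achieves this bound without knowing $\varepsilon$ or $r$.*

*(ii) Otherwise there is $c>0$ such that $R_n(\varepsilon,0)\ge c\varepsilon$ for all $n$ and all $\varepsilon\le1$.*

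No entropy or curvature condition enters (i). The splitting theorem alone controls the empirical process.

For the GATE, the lower bound can be made explicit. When means are unique, let
$$\Delta=\sup_{P,z}\big|F_P(z)-F_P(b(P))-d^2(z,b(P))\big|\in[0,D^2].$$
This measures the failure of the bias–variance decomposition. In a geodesic space, a law with two equal atoms shows that $\Delta$ is at least the error of the Euclidean median formula in any triangle.

**Theorem 4.2.** *Let $\mathcal M$ be compact with unique means, $0\le\varepsilon\le1/2-\eta$ and $0\le r\le D$. For the GATE and a universal constant $c>0$,*
$$R_n^*(\varepsilon,r)\ge c\Big\{\frac D{\sqrt n}+\varepsilon r+\frac{\varepsilon\Delta}{D\log(2D^2/\Delta)}\Big\},$$
*where the last term is zero if $\Delta=0$.*

**Theorem 4.3.** *Let $\mathcal M$ be compact, $0\le\varepsilon\le1/2-\eta$ and $0\le r\le D$. The GATE has the following minimax rates.*

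*(i) If $\mathcal M$ is a convex subset of a Hilbert space, then $R_n^*\asymp D/\sqrt n+\varepsilon r$, with constants depending on $\eta$.*

*(ii) If $\mathcal M$ is any other CAT($\kappa$) space, with circumradius below $\pi/(2\sqrt\kappa)$ when $\kappa>0$, then $R_n^*\asymp n^{-1/2}+\varepsilon$, with constants depending on $\mathcal M$ and $\eta$.*

*(iii) Let $o$ be a point of a smooth Riemannian manifold at which the largest absolute sectional curvature is $K>0$. If $\mathcal M$ is the closed ball of sufficiently small radius $\rho$ about $o$, then*
$$R_n^*\asymp\rho/\sqrt n+\varepsilon(r+K\rho^3),$$
*with constants depending only on $\eta$ and the dimension.*

Part (i) is the familiar rate. In (ii), the accuracy of the regression has no effect on the rate. Part (iii) connects the two: curvature acts as a regression error of size $K\rho^3$ that cannot be removed.

For compositions, the lower bound is not confined to special laws.

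**Proposition 4.1.** *Let $\mathcal M=\mathcal S^k_+$, $k\ge2$, and suppose that Assumption 2.1 holds. Fix $a\in(0,1)$ and $Q$ such that, in one arm, the laws $Q_{t,x}$ are absolutely continuous and $b(Q_{t,x})$ is not almost everywhere constant. Restrict $\mathcal C(\varepsilon,0)$ to kernels whose densities relative to $Q$ lie in $[1-a,1+a]$. There is $c>0$ such that the minimax risk of the GATE is at least $c\varepsilon$ for all $n$ and all $\varepsilon\le1/2-\eta$.*

## 5. Discussion

The results concern outcome models that report one point of $\mathcal M$ for each covariate value. A model for the whole function $F_{Q_{t,x}}$ escapes them, because augmented weighting then applies to $d^2(v,Y)$ for each $v$. Theorem 3.2 shows that some information beyond the Fréchet regression is necessary outside the Hilbert setting.

The lower bounds let the propensity and the conditional spread of the outcome vary together on fine strata. Discrete covariates, or smoothness of the entire conditional law, exclude this and lead to different problems. Noncompact spaces are not covered. We also do not claim that members of $\mathcal A$ that fail to be Lipschitz come from a Hilbert factor, which is why Theorem 3.1 is stated in terms of $\mathcal A$.

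## Appendix A. Verification of the examples

Example 2.1 follows because the Fréchet mean is the expectation. In any metric space, the triangle inequality gives
$$(1-s)d^2(v,y)+s\,d^2(v,z)\ge s(1-s)d^2(y,z).\tag{A.1}$$
Equality holds at the point a fraction $s$ along a geodesic from $y$ to $z$. Thus every $f\in\mathcal A$ is affine along geodesics.

*Examples 2.2 and 2.3.* The function $f$ is both convex and concave. Its directional derivative at an interior point is therefore both sublinear and superlinear, so $f\circ\exp$ is affine near the origin. Hence $f$ is smooth in the interior with parallel gradient, and the curvature tensor satisfies $\mathsf R(\cdot,\cdot)\nabla f=0$. In nonzero constant curvature this forces $\nabla f=0$.

For positive-definite matrices, $\mathsf R(U,V)Z$ at the identity is a nonzero multiple of $[[U,V],Z]$. A symmetric matrix commuting with all skew matrices is scalar. By homogeneity, $\nabla f$ is everywhere a multiple of $\nabla\log\det$, and the multiple is constant because both fields are parallel. Conversely, $\log\det$ is affine along geodesics, so it is mean-preserving by Jensen's inequality in Hadamard spaces (Sturm, 2003).

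*Example 2.4.* At a branch point, the slopes of $f$ in any two directions sum to zero. There are at least three directions, so all slopes vanish and $f$ is constant.

In tree space, any interior split $E_1E_2\,|\,E_3E_4$ forms a pairwise incompatible triple with $E_1E_3\,|\,E_2E_4$ and $E_1E_4\,|\,E_2E_3$. The three axes form a tripod, so $f$ is constant on every axis. It is affine on each orthant, and hence constant.

*Example 2.5.* Let $g(y_1,\dots,y_N)=f(N^{-1}\sum_i\delta_{y_i})$. Tuples of distinct interior points form a connected open set because $k\ge2$. Short segments in this set give Wasserstein geodesics. So $g$ is locally affine, hence affine, and by symmetry it is an affine function of $N^{-1}\sum_iy_i$. Evaluation at point masses shows that this function does not depend on $N$. Density of empirical measures gives the stated form of $f$.

Conversely, projection onto $\Omega$ does not increase distances to measures on $\Omega$. A Fréchet mean over $\Omega$ is therefore also one over $\mathbb R^k$. Optimality under translations shows that its center of mass is the average center of mass. ∎

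## Appendix B. Proofs for Section 2

The first lemma is a form of the derivative formula for Moreau–Yosida envelopes (Ambrosio et al., 2008, Chapter 3).

**Lemma B.1.** *Let $P\in\mathcal P$ and $z\in\mathcal M$, and let $v_s$ be any Fréchet mean of $(1-s)\delta_z+sP$. Then*
$$d(z,v_s)\le2sF_P(z)^{1/2},\tag{B.1}$$
$$F_P(z)-\min F_P=\int_0^1\frac{d^2(z,v_s)}{s^2}\,ds.\tag{B.2}$$

*Proof.* Put $h=d(z,v_s)$. The triangle inequality gives $F_P(v_s)\ge F_P(z)-2hF_P(z)^{1/2}+h^2$. Minimality gives $(1-s)h^2+sF_P(v_s)\le sF_P(z)$. Together they yield (B.1).

The function $V(\lambda)=\min_v\{F_P(v)+\lambda d^2(z,v)\}$ is concave and Lipschitz on $[0,\infty)$. The minimum is attained at $v_s$ with $s=1/(1+\lambda)$, so $V'(\lambda)=d^2(z,v_s)$ almost everywhere. Also $V(0)=\min F_P$ and $F_P(v_s)\le V(\lambda)\le F_P(z)$. By (B.1), $V(\lambda)\to F_P(z)$ as $\lambda\to\infty$. Integrating $V'$ gives (B.2). ∎

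*Proof of Theorem 2.1.* (i) A Hilbert factor is 1-Lipschitz. The Fréchet function on $H\times\mathcal N$ is a sum of two terms, and the first is minimized only at $PA$. So $A$ is mean-preserving.

Conversely, let $A$ be 1-Lipschitz and mean-preserving. In Lemma B.1,
$$d(z,v_s)\ge\|A(v_s)-A(z)\|=s\|PA-A(z)\|.$$
Hence (B.2) gives
$$F_P(z)-\min F_P\ge\|A(z)-PA\|^2.\tag{B.3}$$
Define $d_A^2(y,z)=d^2(y,z)-\|A(y)-A(z)\|^2\ge0$. The bias–variance decomposition in $H$ and (B.3) show that
$$\int d_A^2(z,y)\,P(dy)\ge\min F_P-\int\|A(y)-PA\|^2P(dy),\tag{B.4}$$
with equality when $z$ is a Fréchet mean of $P$.

Take $P=(1-s)\delta_y+s\delta_{y'}$. By (A.1), the right side of (B.4) is at least $s(1-s)d_A^2(y,y')$. Thus
$$d_A^2(y,y')\le\frac{d_A^2(z,y)}s+\frac{d_A^2(z,y')}{1-s}\qquad(0<s<1).$$
The infimum of the right side is $\{d_A(z,y)+d_A(z,y')\}^2$, so $d_A$ is a pseudometric. Let $\mathcal N$ be its metric quotient and $B$ the quotient map. The equality case of (B.4) shows that $B$ sends Fréchet means to Fréchet means. So does $A$, and $A$ is a Hilbert factor.

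(ii) Fix $o\in\mathcal M$ and a sequence $(f_j)_{j\ge1}$ that is uniformly dense in $\{f\in\mathcal A:\operatorname{Lip}(f)\le1,\ f(o)=0\}$. The map $A_{\mathcal M}=(2^{-j/2}f_j)_j$ into $\ell^2$ is 1-Lipschitz and mean-preserving, and it has the required property. ∎

## Appendix C. Proofs for Section 3

**Lemma C.1.** *Let $(p^k,Q^k,e,\mu)$ and $(p,Q,e,\mu)$ lie in $\mathcal C(\varepsilon,r)$. Suppose that the laws of one observation are bounded above by a common finite measure and converge setwise to the law under $(p,Q)$. Then for every $n$,*
$$\limsup_kd_{\mathcal Z}(\psi(Q^k),\psi(Q))\le2R_n(\varepsilon,r).$$

*Proof.* The $n$-fold product laws converge on rectangles. Linear combinations of indicators of rectangles are dense in $L^1$ of the dominating product measure, so expectations of bounded measurable functions converge. For any estimator and any $C>0$,
$$d_{\mathcal Z}(\psi(Q^k),\psi(Q))\wedge C\le\mathrm E_k\,d_{\mathcal Z}(\hat\psi,\psi(Q^k))+\mathrm E_k\{d_{\mathcal Z}(\hat\psi,\psi(Q))\wedge C\}.$$
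The working models do not depend on $k$, so the last term converges to its value under $(p,Q)$. Let $k\to\infty$, then $C\to\infty$, and take the infimum over estimators. ∎

**Lemma C.2.** *Let $\psi$ be weakly continuous. Let $Q,Q'$ agree in one arm, and put $Q^u=uQ+(1-u)Q'$. Suppose that a single $\mu$ is $r$-accurate for all $Q^u$, $0\le u\le1$, and let $0<\varepsilon\le1/2-\eta$. Then for every $n$,*
$$d_{\mathcal Z}(\psi(Q^u),\psi(Q^{u'}))\le2R_n(\varepsilon,r)\quad\text{if }|u-u'|\le2\varepsilon\min(u,1-u),\tag{C.1}$$
$$d_{\mathcal Z}(\psi(Q^a),\psi(Q^{1-a}))\le\frac{2R_n(\varepsilon,r)}{a\varepsilon}\quad\text{if }0<a<1/2.\tag{C.2}$$

*Proof.* Let $t$ be the arm in which the kernels may differ, let $0<u<1$, and take $e\equiv1/2$. Let $E_k$ be the set of $x$ for which the fractional part of $kx$ is below $u$.

On $E_k$ use the kernel $Q$ and assign arm $t$ with probability $u'/(2u)$. Off $E_k$ use $Q'$ and assign arm $t$ with probability $(1-u')/\{2(1-u)\}$. This model lies in $\mathcal C(\varepsilon,r)$.

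Since $\mathbf 1_{E_k}\to u$ in the weak-star topology of $L^\infty$, the kernels converge weakly to $Q^u$. The observed laws, however, converge setwise to the law with propensity $1/2$ and kernel $Q^{u'}$. In each arm they are bounded by $dx\,(Q_x+Q'_x)(dy)$. Lemma C.1 gives (C.1). Covering $[a,1-a]$ by at most $1/(a\varepsilon)$ steps of length at most $2a\varepsilon$ gives (C.2). ∎

Say that $\Psi:\mathcal P\to\mathcal Z$ has the *exchange property* if
$$\Psi((1-s)G+sP)=\Psi((1-s)G+s\delta_m)$$
for all $G,P\in\mathcal P$, all $s\in[0,1]$ and every Fréchet mean $m$ of $P$.

**Lemma C.3.** *Let $\Psi$ be continuous with the exchange property.*

*(i) If $Pf=P'f$ for all $f\in\mathcal A$, then $\Psi(P)=\Psi(P')$.*

*(ii) If $\Psi$ is $L$-Lipschitz for $W_1$, then $d_{\mathcal Z}(\Psi(P),\Psi(P'))\le L\|P-P'\|_{\mathcal A}$.*

*Proof.* We begin with a reduction. Let $\sigma$ have mass zero, let $\pi\ge|\sigma|$ be a nonzero finite measure, and let $\zeta\ge0$. Suppose that
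$$d_{\mathcal Z}(\Psi(P+c\sigma),\Psi(P))\le\zeta|c|\tag{C.3}$$
whenever $P\in\mathcal P$ and $P\ge|c|\pi$. Then (C.3) holds whenever $P$ and $P+c\sigma$ both lie in $\mathcal P$. Indeed, every measure on the segment
$$(1-a)(P+uc\sigma)+a\pi/\pi(\mathcal M),\qquad0\le u\le1,$$
dominates $a\pi/\pi(\mathcal M)$. Apply the hypothesis to short steps along this segment, add the bounds, and let $a\downarrow0$.

(i) Let $\mathcal S$ be the set of $\sigma$ of mass zero such that $\Psi(P+c\sigma)=\Psi(P)$ whenever both arguments lie in $\mathcal P$. It is a linear space, by the reduction with $\pi=|\sigma|+|\sigma'|$. It contains $P-\delta_m$ for each mean $m$ of $P$, by the exchange property and the reduction with $\pi=P+\delta_m$. Let $\mathcal S_0\subset\mathcal S$ be the span of these differences.

Suppose that $\sigma_k\in\mathcal S$ have total variation at most one and converge weak-star to $\sigma$. Choose $\pi_k\in\mathcal P$ with $\pi_k\ge|\sigma_k|$. Along a subsequence $\pi_k\to\pi$, and $\pi\ge|\sigma|$. If $P\ge|c|\pi$, then $P_k=P+|c|(\pi_k-\pi)$ and $P_k+c\sigma_k$ lie in $\mathcal P$ and have the same value of $\Psi$. Continuity and the reduction give $\sigma\in\mathcal S$.

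The unit ball of $C(\mathcal M)^*$ is weak-star metrizable, so $\mathcal S$ meets it in a closed set. By the Krein–Šmulian theorem, $\mathcal S$ is weak-star closed. The continuous functions annihilated by $\mathcal S_0$ are exactly those in $\mathcal A$. Hence $\mathcal S$ contains every signed measure that annihilates $\mathcal A$.

(ii) Give the signed measures of mass zero the norm $\|\sigma\|_{\mathrm{KR}}=\sup\{\sigma f:\operatorname{Lip}(f)\le1\}$. By Kantorovich–Rubinstein duality, this norm induces $W_1$, and the dual space consists of the Lipschitz functions modulo constants. The Hahn–Banach theorem gives
$$\|\sigma\|_{\mathcal A}=\inf_{\nu\in\mathcal S_0}\|\sigma+\nu\|_{\mathrm{KR}}.$$
If $\nu\in\mathcal S_0$ and $P\ge|c|(|\sigma|+|\nu|)$, then $\Psi(P+c\sigma)=\Psi(P+c\sigma+c\nu)$. So (C.3) holds with $\zeta=L\|\sigma+\nu\|_{\mathrm{KR}}$. Apply the reduction with $\sigma=P'-P$ and take the infimum over $\nu$. ∎

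*Proof of Theorem 3.1.* Clearly (a) implies (b). Steps 1–3 show that (b) implies (c), and Step 4 shows that (c) implies (a).

*Step 1: $R(0,D)=0$ implies weak continuity.* Let $Q^k\to Q$ weakly. Take a finite continuous partition of unity $(\phi_j)$, with $\phi_j$ supported within $\zeta$ of a point $y_j$. Put
$$\tilde Q_{t,x}=\sum_j(Q_{t,x}\phi_j)\,\delta_{y_j},$$
and define $\tilde Q^k$ likewise. This moves each conditional law by at most $\zeta$ in $W_1$. With $p=e\equiv1/2$ and a constant $\mu$, Lemma C.1 gives $\psi(\tilde Q^k)\to\psi(\tilde Q)$. Letting $\zeta\downarrow0$ and using uniform continuity gives $\psi(Q^k)\to\psi(Q)$.

*Step 2: the exchange property.* This step uses only weak continuity and $\liminf R(\varepsilon,0)/\varepsilon=0$. Fix a pair of step kernels, an arm $t$ and an interval $I$. Let $\Psi(P)$ be the value of $\psi$ after the kernel of arm $t$ is set to $P$ on $I$. The map $\Psi$ is continuous.

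Given $G,P,m,s$, let $E_l$ be the set of $x\in I$ for which the fractional part of $lx$ is below $s$. Consider the two kernels that equal $G$ on $I\setminus E_l$, and $P$ or $\delta_m$ on $E_l$. Their mixtures share an exact regression. In (C.2), take the infimum over $n$, let $\varepsilon\downarrow0$ along a suitable sequence, and then let $a\downarrow0$. The two kernels therefore have the same value of $\psi$. Letting $l\to\infty$ gives the exchange property for $\Psi$.

*Step 3: invariance.* Let $Q,Q'$ have the same conditional means for all $f\in\mathcal A$. Average both over the dyadic intervals of a given length. By Step 2 and Lemma C.3(i), one averaged pair can be changed into the other, one interval and arm at a time, without changing $\psi$. The averages converge weakly to $Q$ and $Q'$, so $\psi(Q)=\psi(Q')$.

*Step 4: an estimator.* Enumerate the triples $(t,I,f)$ with $I$ dyadic and $f$ in a countable uniformly dense subset of $\{f\in\mathcal A:|f|\le1\}$. For the $j$th triple, put $\ell_j(Q)=\int_IQ_{t,x}f\,dx$ and
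$$\hat\ell_j=\frac1n\sum_i\mathbf 1_I(X_i)\{w_{ti}f(Y_i)+(1-w_{ti})f(\mu_t(X_i))\}.$$
The summands are bounded by $2/\eta$. The bias is
$$\int_I(p_t/e_t-1)\{Q_{t,x}f-f(\mu_t(x))\}\,dx,$$
which vanishes if either model is correct. Thus $\mathrm E\sum_j2^{-j}|\hat\ell_j-\ell_j(Q)|\le2/(\eta\sqrt n)$.

Choose $\hat Q$ from a dense sequence in $\mathcal Q$ to minimize $\sum_j2^{-j}|\hat\ell_j-\ell_j(\cdot)|$ within $1/n$. By (c) and compactness, $\psi$ is a bounded, uniformly continuous function of $(\ell_j)_j$ for this weighted distance. So $\psi(\hat Q)$ is uniformly consistent. ∎

*Proof of Theorem 3.2.* If (a) holds, the GATE is a pair of expectations and satisfies Theorem 3.1(c). This gives (c).

If (c) holds, Theorem 3.1 shows that $\mathcal A$ separates points. Any two means of one law agree on $\mathcal A$, so means are unique. Each $f\in\mathcal A$ takes the value $\mathrm Ef(Y)$ at both sides of the identity in (b). This gives (b).

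Suppose that (b) holds. Then $(1-s)\delta_z+sP$ and $(1-s)\delta_z+s\delta_{b(P)}$ have the same mean for every $s$. Applying (B.2) to $P$ and to $\delta_{b(P)}$ gives
$$F_P(z)-\min F_P=d^2(z,b(P)),$$
that is, $\Delta=0$. It remains to show that $\Delta=0$ implies (a). Using the last identity twice,
$$\iint d^2\,dP\,dP'=d^2(b(P),b(P'))+\min F_P+\min F_{P'}.$$
On signed measures of mass zero, define $\langle\sigma,\sigma'\rangle=-\frac12\iint d^2\,d\sigma\,d\sigma'$. Then
$$\langle P-P',P-P'\rangle=d^2(b(P),b(P')).$$
The form is therefore positive semidefinite, and $y\mapsto\delta_y-\delta_o$ is an isometry into the associated Hilbert space. Its image is convex, because $P-\delta_o$ is at distance zero from $\delta_{b(P)}-\delta_o$. ∎

*Proof of Corollary 3.1.* By Theorem 3.2, neither estimand is doubly robust. The GATE is weakly continuous, so Steps 2–4 show that $\liminf R(\varepsilon,0)/\varepsilon>0$. Monotonicity in $\varepsilon$ extends the bound to $(0,1]$. The nested GATE can be computed from an exact regression, so $R(\varepsilon,0)=0$. Theorem 3.1 then forces $R(0,D)>0$. ∎

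## Appendix D. Proofs for Section 4

The next lemma turns the splitting into a uniform convexity estimate. Write $\operatorname{osc}(g)=\max g-\min g$.

**Lemma D.1.** *If $f,g\in\mathcal A$ and $f\pm g$ are both 1-Lipschitz, then*
$$\operatorname{Lip}(f)\le1-\{\operatorname{osc}(g)/(26D)\}^2.$$

*Proof.* The hypothesis says that $|f(y)-f(z)|+|g(y)-g(z)|\le d(y,z)$. By Theorem 2.1, $d_f(y,z)=\{d^2(y,z)-|f(y)-f(z)|^2\}^{1/2}$ is a pseudometric. It satisfies
$$2|f(y)-f(z)|\,|g(y)-g(z)|\le d_f^2(y,z).\tag{D.1}$$

Let $\beta>1-\operatorname{Lip}(f)$. We show that $\operatorname{osc}(g)\le26D\sqrt\beta$. This is trivial for $\beta>1/16$. Otherwise choose $z,z'$ at distance $h>0$ with $f(z')-f(z)\ge(1-\beta)h$. Then
$$|g(z')-g(z)|\le\beta h,\qquad d_f(z,z')\le h\sqrt{2\beta}.$$
For any $y$, put $s=h\sqrt\beta/D$ and let $v$ be a mean of $(1-s)\delta_z+s\delta_y$. Mean preservation and (B.1) give
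$$|f(z')-f(v)|\ge(1-\beta-\sqrt\beta)h\ge h/2,\qquad d_f(v,z')\le(2+\sqrt2)h\sqrt\beta.$$
By (D.1), $|g(z')-g(v)|\le12\beta h$. Hence $s|g(y)-g(z)|=|g(v)-g(z)|\le13\beta h$. So $|g(y)-g(z)|\le13D\sqrt\beta$ for all $y$. ∎

**Lemma D.2.** *For signed measures $\xi_i$ of mass zero and independent uniform signs $\epsilon_i$,*
$$\mathrm E\Big\|\sum_i\epsilon_i\xi_i\Big\|_{\mathcal A}^2\le87D^2\sum_i|\xi_i|(\mathcal M)^2.$$

*Proof.* We use the standard duality between convexity and smoothness, and omit the subscript $\mathcal A$. Let $\sigma,\xi$ have mass zero and put $h=D|\xi|(\mathcal M)$. Then $\|\xi\|\le h/2$.

The average $N=(\|\sigma+\xi\|+\|\sigma-\xi\|)/2$ is the supremum of $\sigma f+\xi g$ over the pairs in Lemma D.1. Therefore
$$N\le\sup_{0\le u\le1}\Big\{\|\sigma\|\Big(1-\frac{u^2}{26^2}\Big)+\frac{hu}2\Big\}\le\|\sigma\|+\min\Big\{\frac{43h^2}{\|\sigma\|},\frac h2\Big\}.$$
It follows that
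$$\tfrac12\big(\|\sigma+\xi\|^2+\|\sigma-\xi\|^2\big)\le N^2+\|\xi\|^2\le\|\sigma\|^2+87h^2.$$
Induction on the number of terms completes the proof. ∎

*Proof of Theorem 4.1.* If $\psi$ has the exchange property in each argument, Lemma C.3(ii) gives
$$d_{\mathcal Z}(\psi(P_0,P_1),\psi(P'_0,P'_1))\le L\sum_t\|P_t-P'_t\|_{\mathcal A}.\tag{D.2}$$

(i) The exchange property holds because $A_{\mathcal M}$ is mean-preserving. Each summand of (4.1) has mass one and total variation at most $2/\eta$. Symmetrization with an independent copy and Lemma D.2 give
$$\mathrm E\|\hat S_t-\mathrm E\hat S_t\|_{\mathcal A}\le38D/(\eta\sqrt n).$$
The bias is
$$\mathrm E\hat S_t-P_t=\mathrm E\big[\{p_t(X)/e_t(X)-1\}(Q_{t,X}-\delta_{\mu_t(X)})\big].\tag{D.3}$$
Since $\|Q_{t,x}-\delta_{\mu_t(x)}\|_{\mathcal A}\le r$, its seminorm is at most $\varepsilon r/\eta$. Finally,
$$\|\hat P_t-P_t\|_{\mathcal A}\le2\|\hat S_t-P_t\|_{\mathcal A}+D/\sqrt n.$$
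Summing over $t$ in (D.2) proves the bound.

(ii) The estimand is weakly continuous. If $\liminf R(\varepsilon,0)/\varepsilon=0$, Step 2 of the proof of Theorem 3.1, with $I=[0,1]$, gives the exchange property. By (D.2), $\psi$ is then a function of $(P_0A_{\mathcal M},P_1A_{\mathcal M})$, contrary to assumption. So the lower limit is positive, and monotonicity in $\varepsilon$ finishes the proof. ∎

*Proof of Theorem 4.2.* Keep $Y(0)$ constant. For points $y,y'$ put $v(u)=b(u\delta_y+(1-u)\delta_{y'})$. This is a continuous path from $y'$ to $y$, so all distances in $[0,D]$ occur in $\mathcal M$. By (B.1),
$$d(v(1/8),v(7/8))\ge d(y,y')/2.\tag{D.4}$$

*First term.* Take $d(y,y')=D$ and $p=e\equiv1/2$. Let $Y(1)$ equal $y$ on $\{X\le1/2\}$ and $y'$ elsewhere, with $u=\mathrm P(X\le1/2)$ unknown. The regression does not depend on $u$. By (D.4), there are $u,u'\in[1/8,7/8]$ with
$$|u-u'|\le1/(8\sqrt n),\qquad d(v(u),v(u'))\ge D/(14\sqrt n).$$
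The Kullback–Leibler divergence between the two samples is at most $1/7$. Le Cam's two-point bound gives the first term.

*Second term.* Assume $\varepsilon>0$, and take $d(y,y')=r$ and $\mu_1\equiv y$. Comparing $v(u)$ with $y'$ gives $u\,d^2(v(u),y)\le ur^2$, so $\mu$ is $r$-accurate for every mixture of $\delta_y$ and $\delta_{y'}$. Now (C.2) and (D.4) give $R_n(\varepsilon,r)\ge\varepsilon r/32$.

*Third term.* Fix $P$ and $z$, and put $m=b(P)$ and $P^u=uP+(1-u)\delta_m$. Every $P^u$ has mean $m$. Hence
$$F_{P^u}(z)-\min F_{P^u}=d^2(z,m)+u\{F_P(z)-F_P(m)-d^2(z,m)\}.$$
Use the kernel equal to $P^u$ on $[0,s]$ and to $\delta_z$ elsewhere. By (C.2), the means of $(1-s)\delta_z+sP^u$ at $u=1/4$ and $u=3/4$ are at most $\tau=8R_n(\varepsilon,r)/\varepsilon$ apart. By (B.1), both are within $2sD$ of $z$. Subtract the two instances of (B.2) and take the supremum over $P,z$ to get
$$\frac\Delta2\le4D\int_0^1\min\{\tau/s,\,4D\}\,ds.$$
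Put $x=\tau/(4D)$. If $x>1$ the claim is immediate, and if $x=0$ then $\Delta=0$. Otherwise
$$\Delta/D^2\le32x\{1+\log(1/x)\}\le64\sqrt x.$$
The outer inequality gives $1+\log(1/x)\le C\log(2D^2/\Delta)$. The first inequality then gives the third term. ∎

*Proof of Theorem 4.3.* (i) This follows from Theorems 4.1 and 4.2.

(ii) We use the following known facts. In these spaces means are unique, $b$ is Lipschitz for $W_1$, and the sample mean of $N$ independent observations from $P$ has mean squared distance at most $C/N$ from $b(P)$, uniformly in $P$. See Sturm (2003) and Schötz (2026, Theorems 3.1, 4.3 and A.12); Boukhateb et al. (2026) give concurrent results.

For the upper bound, retain each unit with $T_i=t$ with probability $\eta/e_t(X_i)$. The number retained is binomial with success probability at least $\eta^2$. Given this number, the retained outcomes are independent, with law proportional to $\mathrm E[(p_t/e_t)(X)\,Q_{t,X}]$. That law is within $C\varepsilon$ of $P_t$ in $W_1$. Their sample mean, or any point if none is retained, has risk at most $C(n^{-1/2}+\varepsilon)$.

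The lower bound is Theorem 4.2, since the proof of Theorem 3.2 shows that $\Delta>0$.

(iii) For small $\rho$, means are unique critical points and $F_P(v)-\min F_P\ge d^2(v,b(P))/2$ (Karcher, 1977). In normal coordinates at $o$, the smooth function $d^2$ has Taylor expansion $|v-y|^2-\frac13\langle\mathsf R(v,y)y,v\rangle$ through order four. Thus on $\mathcal M\times\mathcal M$,
$$\tfrac12\partial_vd^2(v,y)=v-y-\tfrac13\mathsf R(v,y)y+O(\rho^4).\tag{D.5}$$
Writing $\bar y=\int y\,dP$, we obtain
$$b(P)=\bar y+\tfrac13\int\mathsf R(\bar y,y)y\,P(dy)+O(\rho^4).\tag{D.6}$$
The tensor $\mathsf R$ has norm at most $CK$. We take $\rho$ so small that the remainders are a small fraction of $K\rho^3$.

For the lower bound, choose orthonormal $\xi_1,\xi_2$ whose plane has absolute curvature $K$. Use the kernel $\delta_{\rho\xi_1}$ on one half of $[0,1]$, and
$$u(\delta_{\rho\xi_2}+\delta_{-\rho\xi_2})/2+(1-u)\delta_o$$
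on the other half. Its regression does not depend on $u$. By (D.6), its marginal mean is
$$\rho\xi_1/2+(u\rho^3/12)\,\mathsf R(\xi_1,\xi_2)\xi_2+O(\rho^4).$$
Now (C.2) with $a=1/4$ gives $R_n\ge c\varepsilon K\rho^3$. The other two terms come from Theorem 4.2.

For the upper bound, let $\hat\theta_t$ minimize $F_{\hat S_t}$ over $\mathcal M$. Quadratic growth gives
$$d(\hat\theta_t,b(P_t))\le C\sup_v|\partial F_{\hat S_t-P_t}(v)|.$$
By (D.5) and (D.6), the gradient of $F_{Q_{t,x}}-F_{\delta_{\mu_t(x)}}$ has norm at most $C(r+K\rho^3)$. By (D.3), the bias therefore contributes at most $C\varepsilon(r+K\rho^3)$. The centered part is an average of independent functions, bounded by $C\rho$ and $C$-Lipschitz on a Euclidean ball of radius $\rho$. Dudley's entropy bound shows that its expected supremum is at most $C\rho/\sqrt n$. ∎

*Proof of Proposition 4.1.* The orthant has circumradius below $\pi/2$, so means are unique. On it, $d^2(\cdot,y)$ is smooth and convex, with gradient $-2\log_vy$ and Hessian at most $2$.

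A point $v$ is the mean of $P$ exactly when $\int\log_vy\,dP=0$. Sufficiency follows from convexity. For necessity, the integral lies in the convex cone of feasible directions at $v$, and it would be a direction of descent if it were nonzero.

Put $\theta=b(P_t)$ and $m=m(x)=b(Q_{t,x})$. The point $m$ is interior: if one of its coordinates vanished, that coordinate of $\log_my$ would be positive for almost every $y$. Hence $\langle\theta,m\rangle>0$.

Suppose that $m\ne\theta$, which holds for a set of $x$ of positive measure. We claim that $\log_\theta y$ is not $Q_{t,x}$-almost surely an affine function of $\log_my$. Otherwise, analyticity extends the relation to the connected set $\mathcal S^k\setminus\{-\theta,-m\}$. Along a great circle through $m$ orthogonal to the direction of $\theta$, the function
$$|\log_\theta y(s)|^2=\arccos^2(\langle\theta,m\rangle\cos s)$$
would then be a polynomial on $(-\pi,\pi)$. But it is analytic on $\mathbb R$, periodic and nonconstant. This proves the claim.

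For a unit tangent vector $\xi$ at $\theta$, let $g_x$ be the residual of $\langle\xi,\log_\theta y\rangle$ after projection in $L^2(Q_{t,x})$ on the affine functions of $\log_{m(x)}y$. Using the Moore–Penrose inverse makes $g_x(y)$ jointly measurable and continuous in $y$. By the claim, some $\xi$ has $Q_{t,x}g_x^2>0$ on a set of positive measure.

Put $h_x=ag_x/(1+\sup|g_x|)$. The kernels $(1\pm h_x)Q_{t,x}$ and their mixtures satisfy the density restriction and have regression $m$. The proof of (C.1) uses only splices and mixtures of the two kernels, so it applies to the restricted risk. With $u=1/2$ and $u'=1/2+\varepsilon$, it compares $Q_{t,x}$ with $(1+2\varepsilon h_x)Q_{t,x}$. The marginal $P'$ of the latter satisfies
$$\int\langle\xi,\log_\theta y\rangle\,dP'=2\varepsilon\int Q_{t,x}(h_xg_x)\,dx=c'\varepsilon,\qquad c'>0.$$
The gradient of $F_{P'}$ vanishes at $b(P')$, so the Hessian bound gives $d(\theta,b(P'))\ge c'\varepsilon$. The restricted minimax risk is at least $c'\varepsilon/2$. ∎
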